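# What Global Attention Learns from Random Node Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph networks with random node features are universal with or without global attention, so universality cannot explain why attention helps them generalize. We determine what such networks compute after training from a Gaussian initialization. Suppose each node receives $d$ random features, and training moves the weight matrices a Frobenius distance $\rho$ while keeping their operator norms bounded. For smooth activations we prove that the output is within $O((\rho+\sqrt{\log d})/\sqrt d)$ of an invariant of the 2-Folklore Weisfeiler–Leman (2-FWL) test. This holds for every training algorithm, every width $N\ge d$ and graphs of every size. The dependence on $\rho/\sqrt d$ is optimal, and a power of the bound holds for ReLU.

Conversely, single-head linear attention whose matrices are initialized in equal pairs learns every 2-FWL invariant on a finite family of graphs. It needs only graph labels, and its sample complexity does not grow with $d$. The initialization is essential. We give explicit tasks that this network learns and on which message passing, independently initialized attention, or attention with only the query–key tie does no better than a constant predictor.

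## 1 Introduction

Message-passing graph neural networks (GNNs) are limited by color refinement (Xu et al., 2019; Morris et al., 2019). Higher-order networks reach the stronger 2-FWL test by storing a feature for every pair of nodes (Maron et al., 2019). A cheaper remedy is to give each node random input features. The resulting random GNNs (RGNNs) are universal on graphs of bounded size (Puny et al., 2020; Abboud et al., 2021).

Puny, Ben-Hamu and Lipman (2020) asked what distinguishes one universal model from another. They proposed Low-Rank Global Attention (LRGA), found that it improves test accuracy, and showed that an RGNN with LRGA can simulate 2-FWL using modules that compute monomials. Their learning guarantee supervises each module separately and is exponential in the graph size. They give no lower bound for networks without attention. Their analysis therefore leaves open whether training finds the simulation, whether 2-FWL is the right test, and whether attention is needed.

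We answer these questions when the number $d$ of random features is large, as their simulation requires.

First, 2-FWL is a ceiling (Theorem 1). With bounded norms, a network can obtain a constant margin beyond 2-FWL only by moving its weights a distance $\Omega(\sqrt d)$. This threshold is sharp (Proposition 1). At width $N=d$ it is a constant fraction of the norm of the initial matrices, so the theorem extends far beyond the kernel regime.

Second, LRGA reaches the ceiling (Theorem 2). If its four matrices start as two equal pairs, one head performs a whole round of 2-FWL before any training. No monomial has to be learned.

Third, the ceiling is strictly lower without this pairing (Theorem 3). On a task with 36-node graphs, paired LRGA generalizes from a constant number of examples. On the same data an RGNN can fit the training set and predict no better than a constant.

The main tool is a Gaussian approximation of the hidden layers that holds simultaneously for all trained weights. It needs no analysis of training dynamics.

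## 2 Related Work

**Random node features.** Sato et al. (2021) studied RGNNs as randomized local algorithms, and Kanatsoulis and Ribeiro (2024) used moments of their outputs to count substructures. Gonon et al. (2026) extend universality to measurable targets and give approximation rates. Nerem et al. (2026) show that uniformly Lipschitz message passing with random features is not universal across all graph sizes, and that random-color message passing is incomparable with the WL hierarchy. These results concern arbitrary weights. Our obstruction comes from the initialization and already applies to a fixed pair of small graphs. Bechler-Speicher et al. (2024) observed overfitting to random identifiers.

**Attention mechanisms.** Kim et al. (2022) and Müller and Morris (2024) construct transformer weights that simulate WL tests. Hron et al. (2020) and Ayday et al. (2026) derive infinite-width limits of attention. Correlating queries and keys at initialization was proposed by Trockman and Kolter (2023). Boix-Adserà et al. (2024) analyze a related modification for reasoning about unseen symbols. Representing a pair coloring by inner products of two node streams is the *node factorization* of Puny et al. (2020).

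**Wide networks.** Gram recursions at initialization are classical (Daniely et al., 2016), and Yang and Hu (2021) describe limits for a fixed number of gradient steps. Gaussian approximations appear in Goldt et al. (2022), in Favaro et al. (2023), and, for lazily trained stochastic networks, in Clerico et al. (2021). We use Stein's method in the form of Chatterjee (2009) and Nourdin and Peccati (2012). Theorem 2 uses separation by generic analytic functions, as in Amir et al. (2023). Dai et al. (2026) also learn a graph algorithm by training the readout of a random network.

## 3 Preliminaries and notations

Graphs are finite and undirected, have $n$ nodes, and may carry node and edge labels. For $x,y\in\mathbb R^N$ we use the *normalized* inner product $\langle x,y\rangle=N^{-1}\sum_a x_ay_a$ and its norm $\|x\|$. The Euclidean norm is $|x|$, and $D_x=\operatorname{diag}(x)$. Matrix norms are not normalized.

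The isomorphism type $c^0(i,j)$ records whether $i=j$, whether $ij$ is an edge, and the labels involved. Define

$$c^{t+1}(i,j)=\Big(c^t(i,j),\ c^t(j,i),\ c^t(i,i),\ \{\!\{(\hat c^t(i,k),c^t(k,j)):k\in V\}\!\}\Big).$$

For **2-FWL**, $\hat c^t=c^t$. In that case the multiset determines the other three entries. For the **local test**, $\hat c^t(i,k)=c^t(i,k)$ if $k$ equals or is adjacent to $i$, and $\hat c^t(i,k)$ is a blank symbol otherwise. This is a version of the localized 2-FWL of Zhang et al. (2023).

Write $c=(c^t)_t$ and $\hat c=(\hat c^t)_t$. Two graphs are *equivalent* if they have the same multiset of node colors $c(i,i)$. An *invariant* of the test is a function that is constant on equivalence classes.

The color $c(i,j)$ determines $c(j,i)$, both node colors, both degrees and $n$. Refinement stabilizes on any two graphs. Hence $c(i,j)=c(i',j')$ gives a bijection $k\mapsto k'$ with

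$$\hat c(i,k)=\hat c(i',k'),\qquad c(k,j)=c(k',j').\tag{1}$$

## 4 Attention networks with random features

A network of width $N$ has *channels* $x^1,\dots,x^L$, each assigning a vector in $\mathbb R^N$ to every node. The vector $x^1_i$ encodes the label of $i$. The random features are

$$x^2_i=R\xi_i,\qquad R=\sqrt{N/d}\begin{bmatrix}I_d\\0\end{bmatrix},$$

where the $\xi_i\sim\mathcal N(0,I_d)$ are independent and $2\le d\le N$. Each later layer reads channels of earlier layers and has one of three forms.

* A **sum**: $x^l_i=\alpha x^p_i+\alpha'x^q_i$.
* A **dense layer**: one or more channels $x^l_i=\sigma_l\big(\sum_pW_{lp}x^p_i+b_l\big)$, with $\sigma_l$ applied coordinatewise.
* An **aggregation** with query $p$, key $q$ and value $r$:

$$x^l_i=\frac1{\eta_i}\sum_jM_{ij}\,\varphi(s_{ij})\,x^r_j,\qquad s_{ij}=\langle x^p_i,x^q_j\rangle.$$

A *global* mask is $M_{ij}=1/n$. A *local* mask is supported on the edges and the diagonal, and is a function of $n$, $c^0(i,j)$ and the degrees of $i$ and $j$. Put $\zeta_i=\sum_jM_{ij}\varphi(s_{ij})$. The normalizer $\eta_i$ is $1$, or $\max(\eta_0,\zeta_i)$, or $\max(\eta_0,n^{-1}\sum_k\zeta_k)$, for a constant $\eta_0>0$. The output is

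$$f(G,\xi)=\Big\langle u,\frac1n\sum_ix^L_i\Big\rangle.$$

Constant $\varphi$ gives GCN, GIN and virtual nodes. A clipped exponential gives softmax attention. A global mask with $\varphi(s)=s$ and the last normalizer gives LRGA of rank $N$, at cost $O(nN^2)$.

**Initialization.** Each $W_{lp}$ is assigned a matrix $\Gamma_{lp}$ with independent $\mathcal N(0,1/N)$ entries. Matrices within one layer may be assigned the same $\Gamma$. Distinct Gaussian matrices are independent. The *architecture* consists of the wiring and this pattern of sharing. An aggregation is *unpaired* if $\varphi$ is constant, or if its query and key are dense channels with no Gaussian matrix in common.

**Definition 1.** Let $B\ge2$. A network is *$(B,\rho)$-bounded* if the following hold.

* There are scalars $\alpha_{lp}$ with $\|W_{lp}-\alpha_{lp}\Gamma_{lp}\|_F\le\rho$.
* The norms $\|W_{lp}\|_{\rm op}$, $\|b_l\|$, $\|u\|$, $\|x^1_i\|$, the absolute values of all scalars, and $1/\eta_0$ are at most $B$.
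* Every $\sigma_l$ and $\varphi$ is $B$-Lipschitz and has absolute value at most $B$ at zero.

It is *smooth* if the activations are $C^3$ with their first three derivatives bounded by $B$. A graph is *admissible* if $\sum_j|M_{ij}|\le B$ for all masks and all $i$.

**Training.** This is the feature-learning scaling of Yang and Hu (2021). With bounded norms, a gradient step of constant learning rate has length $O(1)$ and can change the hidden features by order one. For comparison, $\|\Gamma\|_F\approx\sqrt N$.

## 5 Theoretical Analysis

### 5.1 Trained networks are bounded by 2-FWL

Throughout,

$$\delta=\frac{\rho+\sqrt{\log d}}{\sqrt d}.$$

**Theorem 1.** For every architecture there is a constant $C$ such that, with probability at least $1-Ce^{-N/2}$ over the Gaussian matrices, the following holds for all $B$ and $\rho$. For every smooth $(B,\rho)$-bounded network there is a 2-FWL invariant $f^*$ with

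$$\mathbb E_\xi|f(G,\xi)-f^*(G)|\le B^C\delta\quad\text{for every admissible graph }G.$$

Without smoothness the bound is $B^C\delta^{1/C}$. If all global aggregations are unpaired, $f^*$ can be chosen to be an invariant of the local test.

The parameters may depend arbitrarily on the initialization and the training data. Only the test features $\xi$ are fresh.

There are two consequences for training from an initialization with bounded norms. If the norms stay bounded, escaping the ceiling requires $\rho=\Omega(\sqrt d)$. For example, $m$ stochastic gradient steps of length $O(m^{-1/2})$ can escape only if $m=\Omega(d)$. With no constraint on norms, some parameter must still move a distance $d^{\Omega(1)}$, because $B$ and $\rho$ grow by at most the distance moved.

**Proposition 1 (Sharpness).** Let $G,H$ be non-isomorphic unlabeled graphs of the same order. There are an architecture without attention and constants $B,C,c>0$ with the following property. With probability at least $1-Ce^{-N/2}$, for every $C\le\rho\le\sqrt d$ some smooth $(B,\rho)$-bounded network satisfies

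$$\mathbb Ef(G,\xi)-\mathbb Ef(H,\xi)\ge c\rho/\sqrt d.$$

The same holds with ReLU activations.

The proof is in Appendix C. Take $G,H$ to be 2-FWL equivalent, such as the Shrikhande graph and the $4\times4$ rook's graph. For smooth networks of this architecture and large $d$, the largest possible gap is then $\Theta(\rho/\sqrt d)$ throughout the range $\sqrt{\log d}\le\rho\le\sqrt d$.

### 5.2 Paired LRGA learns 2-FWL

Let $\mathcal G$ be a finite family of $n$-node graphs. Encode its node labels by distinct numbers in $[0,1)$. Write $\ell_i$ for the number at node $i$, and set $x^1_i=\ell_i\mathbf 1$. Let $M$ be a local mask that assigns distinct positive integers to the diagonal and to the edge labels. Start from $P^0=Mx^2+x^1$ and $Q^0=x^2+x^1$. With $\sigma=\mathrm{ReLU}$, apply $\tau$ layers

$$\begin{aligned}P^{t+1}_i&=\frac1n\sum_k\big\langle\sigma(W_1P^t_i+b_1),\,\sigma(W_2Q^t_k+b_2)\big\rangle\,\sigma(W_3P^t_k+b_3),\\ Q^{t+1}_i&=\sigma(W_4Q^t_i+b_4).\end{aligned}$$

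This is single-head LRGA with normalizer $n$. The readout is

$$\bar p=\frac1n\sum_i\big[\sigma(W_5P^\tau_i+b_5)+\lambda\,\sigma(W_6Q^\tau_i+b_6)\big],\qquad\Phi=\sigma(W_7\bar p+b_7),\qquad f=\langle u,\Phi\rangle.$$

Each layer has its own parameters. The *paired initialization* uses Gaussian matrices with $W_1=W_2$, $W_3=W_4$ and $W_5=W_6$. Each bias vector has independent $\mathcal N(\beta,1)$ coordinates with its own scalar mean $\beta$, except that $b_7$ has mean zero.

Given $m$ independent examples $(G_t,\xi_t,y(G_t))$, start from $u_1=0$ and run stochastic gradient descent on the absolute loss:

$$u_{t+1}=u_t-m^{-1/2}\operatorname{sgn}\big(\langle u_t,\Phi_t\rangle-y(G_t)\big)\Phi_t .$$

The hidden matrices and biases may be frozen. They may also be updated from past examples by any rule that keeps each within distance $\rho\le1$ of its initial value. Return a uniformly random one of the $m$ iterates.

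**Theorem 2.** For almost every choice of $\lambda$ and the bias means, the following holds. Let $y:\mathcal G\to\mathbb R$ be determined by the histogram of the 2-FWL colors $c^\tau$. For every distribution on $\mathcal G$, the returned network has expected test error

$$\mathbb E|f(G,\xi)-y(G)|\le C(m^{-1/2}+\rho)+\varepsilon_d .$$

The expectation includes the initialization and the training data. The constant $C$ is independent of $d,N,m,\rho$, and $\varepsilon_d\to0$ as $d\to\infty$, uniformly in $N\ge d$.

Every 2-FWL invariant on $\mathcal G$ has this form for some $\tau$. So the targets on $\mathcal G$ that can be learned to arbitrary accuracy as $d\to\infty$, with bounded norms and $\rho=o(\sqrt d)$, are **exactly the 2-FWL invariants**.

### 5.3 Proof of Theorem 1

The proof has four parts: (i) replace the attention coefficients by constants; (ii) control all possible Jacobians at once; (iii) derive a closed recursion for means and covariances; and (iv) show that this recursion respects colors.

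Here and in Appendices A and B, $O(\cdot)$ and $\lesssim$ hide factors $B^C$, with $C$ depending only on the architecture. We assume $\delta\le1$, since otherwise the moment bound in Part (i) allows $f^*=0$. We treat smooth networks first.

**Part (i).** Define the *frozen* channels $\bar x^l$ recursively, by running the network with every score replaced by $\bar s_{ij}=\mathbb E\langle\bar x^p_i,\bar x^q_j\rangle$. A frozen aggregation is

$$\bar x^l_i=\sum_jS_{ij}\bar x^r_j,\qquad S_{ij}=M_{ij}\varphi(\bar s_{ij})/\bar\eta_i,$$

where $S$ is deterministic.

By induction, using the Minkowski and Hölder inequalities, every fixed moment of $\|x^l_i\|$ and $\|\bar x^l_i\|$ is $O(1)$, and $\sum_j|S_{ij}|=O(1)$. Since $\|Rv\|=|v|/\sqrt d$, every frozen feature and preactivation is $O(d^{-1/2})$-Lipschitz in $\xi$.

For $k\ge2$ the Gaussian Poincaré inequality states that $\|F-\mathbb EF\|_{L^k}\le C_k\||\nabla F|\|_{L^k}$ (Pisier, 1986). It gives

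$$\langle\bar x^p_i,\bar x^q_j\rangle-\bar s_{ij}=O(d^{-1/2})\quad\text{in every fixed }L^k.$$

The map $\zeta\mapsto1/\max(\eta_0,\zeta)$ is bounded by $B$ and is $B^2$-Lipschitz. A second induction with the Minkowski and Hölder inequalities therefore gives

$$\|x^l_i-\bar x^l_i\|=O(d^{-1/2})\quad\text{in every fixed }L^k.\tag{2}$$

Sums over nodes always have deterministic weights of total size $O(1)$, so no constant depends on $n$.

**Part (ii).** Fix a dense layer. A *word* is a product of at most $2L$ factors, each either a weight matrix of an earlier layer or a diagonal matrix with entries in $[-1,1]$. Put $\Pi=RR^T/N$.

For weight matrices $W,W'$ of the layer, with reference values $\alpha\Gamma$ and $\alpha'\Gamma'$, put $\operatorname{tie}(W,W')=\alpha\alpha'$ if $\Gamma=\Gamma'$, and $0$ otherwise. Write $[v]=\delta\|v\|+\delta^2\|v\|_\infty$.

**Lemma 1.** With probability at least $1-Ce^{-N/2}$, the following holds for all $B,\rho$, all $(B,\rho)$-bounded networks and all their dense layers. For all $W,W'$ in the layer, all $T=U\Pi U'^T$ with $U,U'$ words, and all $v\in\mathbb R^N$,

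$$\big|\operatorname{tr}(D_vWTW'^T)-\operatorname{tie}(W,W')\langle v,\mathbf 1\rangle\operatorname{tr}T\big|\lesssim[v],\tag{3}$$

$$|\operatorname{tr}(D_vWT)|\lesssim\delta\|v\|_\infty.\tag{4}$$

The proof is in Appendix A. Up to scalar weights, the graph, the biases and $\xi$ enter a Jacobian only through its diagonal factors. These have $O(N)$ entries, few enough for a union bound. From now on we work on the event of Lemma 1.

**Part (iii).** Define

$$\mu^l_i=\mathbb E\bar x^l_i\in\mathbb R^N,\qquad K^{pq}_{ij}=\mathbb E\langle\bar x^p_i-\mu^p_i,\ \bar x^q_j-\mu^q_j\rangle\in\mathbb R.$$

Take channels $l_1,l_2$ of one dense layer and nodes $i_1,i_2$, not necessarily distinct. For $\nu,\nu'\in\{1,2\}$ put

$$z^\nu=\sum_pW_{l_\nu p}\mu^p_{i_\nu}+b_{l_\nu},\qquad\Sigma^{\nu\nu'}=\sum_{p,q}\operatorname{tie}(W_{l_\nu p},W_{l_{\nu'}q})K^{pq}_{i_\nu i_{\nu'}}.$$

The matrix $\Sigma$ is a sum of Gram matrices, one for each Gaussian matrix of the layer. It is therefore positive semidefinite, and we let $Z\sim\mathcal N(0,\Sigma)$.

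**Proposition 2 (Gaussian recursion).** We have

$$\mu^{l_1}_{i_1}=\big(\mathbb E\sigma_{l_1}(z^1_a+Z^1)\big)_a+O(\delta),$$

$$K^{l_1l_2}_{i_1i_2}=\frac1N\sum_a\operatorname{Cov}\big(\sigma_{l_1}(z^1_a+Z^1),\,\sigma_{l_2}(z^2_a+Z^2)\big)+O(\delta),$$

where the first error is measured in $\|\cdot\|$. Both main terms are $O(1)$-Lipschitz in $(z^1,z^2,\Sigma)$ for $\Sigma=O(1)$. Moreover, $K^{l_1q}_{ij}=O(\delta)$ for every channel $q$ of an earlier layer.

The proof is in Appendix B. In particular, two dense channels with no Gaussian matrix in common have covariance $O(\delta)$.

**Part (iv).** Use the local test if all global aggregations are unpaired, and 2-FWL otherwise. Call a quantity attached to pairs *almost invariant* if it is $O(1)$ and changes by $O(\delta)$ between any two pairs of equal color in admissible graphs. Use the same term for nodes. We prove by induction on layers that all $\mu^l_i$ and $K^{pq}_{ij}$ are almost invariant.

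For the inputs, $\mu^1_i=x^1_i$, $\mu^2_i=0$, $K^{22}=I$, and the other covariances vanish. Sums preserve the claim by linearity. Dense layers preserve it by Proposition 2.

Consider an aggregation, and let $k\mapsto k'$ be the bijection (1) for two pairs $(i,j)$, $(i',j')$ of equal color. Then $M_{ik}=M_{i'k'}$. Suppose $M_{ik}\ne0$ and $\varphi$ is not constant. We claim that

$$\bar s_{ik}=\langle\mu^p_i,\mu^q_k\rangle+K^{pq}_{ik}$$

differs from $\bar s_{i'k'}$ by $O(\delta)$. For 2-FWL, and for local masks, this follows from $c(i,k)=c(i',k')$. For an unpaired global aggregation, $K^{pq}=O(\delta)$ and the bijection preserves node colors.

Taking $j=i$ shows that the row sums $\bar\zeta_i$ are almost invariant. So are their average and the normalizers. Hence $\sum_k|S_{ik}-S_{i'k'}|=O(\delta)$. Now apply (1) to

$$\mu^l_i=\sum_kS_{ik}\mu^r_k,\qquad K^{lo}_{ij}=\sum_kS_{ik}K^{ro}_{kj}.$$

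This proves the claim for $\mu^l$ and for $K^{lo}$ with $o<l$. Transposition gives $K^{ol}$, and the same formula then gives $K^{ll}$. The induction is complete.

By (2) and the Poincaré inequality, $f(G,\xi)$ is within $O(\delta)$ in $L^1$ of $\langle u,n^{-1}\sum_i\mu^L_i\rangle$. This number changes by $O(\delta)$ between equivalent graphs. Define $f^*$ by its value on one admissible representative of each class that has one.

For Lipschitz activations, mollify at scale $t\le1$. This changes each activation by at most $Bt$. By the induction used for (2), it changes the output by $O(t)$ in $L^1$. The new network is smooth with bound $CB/t^2$, so the total error is $O(t+t^{-2C}\delta)$. Take $t=\delta^{1/(2C+1)}$. ∎

### 5.4 Proof of Theorem 2

**Part (i): limits at initialization.** Let $d\to\infty$ with $N\ge d$. Conditioned on earlier layers, the coordinates of a dense layer are independent and identically distributed. Their conditional second moments are continuous functions of the preceding Gram matrix. By Chebyshev's inequality and induction, the Gram matrix of all the $P^t_i,Q^t_i$ converges in probability to a deterministic limit. Let $\Sigma^t_{ij}$ be the limiting $2\times2$ Gram matrix of $(P^t_i,Q^t_j)$.

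Define

$$F_\Sigma(\beta,\beta')=\mathbb E\,\sigma(Z^1+\beta)\sigma(Z^2+\beta'),\qquad Z\sim\mathcal N(0,\Sigma+I).$$

By the pairing, the off-diagonal entry of $\Sigma^{t+1}_{ij}$ is

$$\frac1n\sum_kF_{\Sigma^t_{ik}}(\beta_1,\beta_2)\,F_{\Sigma^t_{kj}}(\beta_3,\beta_4).\tag{5}$$

Each $F_\Sigma$ is real analytic, and $\partial_\beta^2\partial_{\beta'}^2F_\Sigma$ is the density of $\mathcal N(0,\Sigma+I)$. Distinct centered Gaussian laws are linearly independent, as one sees by restricting their characteristic functions to a generic line. Hence the $F_\Sigma$ are linearly independent, and so are the products $F_\Sigma(\beta_1,\beta_2)F_{\Sigma'}(\beta_3,\beta_4)$.

**Part (ii): one head performs one round.** We claim that, for almost all bias means, $\Sigma^t_{ij}$ determines $c^t(i,j)$ across $\mathcal G$.

The entries of $\Sigma^0_{ij}$ are $\sum_kM_{ik}^2+\ell_i^2$, $M_{ij}+\ell_i\ell_j$ and $1+\ell_j^2$. Their integer and fractional parts determine $c^0(i,j)$.

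Suppose the claim holds for $t$, and two pairs have different colors $c^{t+1}$. Then their multisets $\{\!\{(\Sigma^t_{ik},\Sigma^t_{kj})\}\!\}$ differ. The two functions (5) are therefore distinct analytic functions, and they agree only on a null set. There are finitely many pairs, so Fubini's theorem completes the induction.

**Part (iii): the readout.** The limit $v(G)$ of $\|\bar p\|^2$ is a quadratic polynomial in $\lambda$. Its linear coefficient is $2n^{-2}\sum_{i,j}F_{\Sigma^\tau_{ij}}(\beta_5,\beta_6)$. By the same argument, for almost all $(\beta_5,\beta_6,\lambda)$ the value $v(G)$ determines the histogram of $c^\tau$, and hence $y(G)$.

Let $g,b$ be independent standard Gaussians and put $h_v(b)=\mathbb E_g\sigma(\sqrt v\,g+b)$. These functions are linearly independent, because $h_v''$ is the law $\mathcal N(0,v)$. So some $w$ in the span of the $h_{v(G)}$ satisfies $\mathbb E[w(b)h_{v(G)}(b)]=y(G)$ for all $G\in\mathcal G$.

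Let $u^*=w(b_7)$, applied coordinatewise. At initialization, $\langle u^*,\Phi\rangle\to y(G)$ in probability. All fixed moments of $\|u^*\|$ and $\|\Phi\|$ are bounded uniformly in $N\ge d$, so the convergence also holds in $L^1$.

**Part (iv): gradient descent.** Moving the hidden parameters by $\rho\le1$ changes $\Phi$ by at most $\rho$ times a polynomial in the initial operator norms, bias norms and input norms. Thus $\mathbb E|\langle u^*,\Phi_t\rangle-y(G_t)|\le\varepsilon_d+C\rho$.

Expanding $\|u_{t+1}-u^*\|^2$, using convexity and summing gives the standard regret bound (Zinkevich, 2003):

$$\sum_t\Big(|\langle u_t,\Phi_t\rangle-y(G_t)|-|\langle u^*,\Phi_t\rangle-y(G_t)|\Big)\le\frac{\sqrt m}2\|u^*\|^2+\frac1{2\sqrt m}\sum_t\|\Phi_t\|^2.$$

The $t$-th example is independent of the $t$-th iterate. Take expectations and divide by $m$. ∎

## 6 Separating tasks

The paired initialization ties matrices that read *different* streams. A more familiar option ties only queries to keys. Call a network *single-stream* if two conditions hold.

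* The value of each aggregation, and its query and key when $\varphi$ is not constant, are distinct dense channels that are read nowhere else.
* Each Gaussian matrix is used once, except that a query and its key may apply the same matrix to the same input.

This includes transformers initialized with $W_Q=W_K$, combined with message passing that has one matrix per edge label.

For a pair of graphs, the *task* is to draw one of them uniformly and predict its sign $y=\pm1$. Every example has its own random features. The best constant predictor has absolute error $1$.

**Theorem 3.** There are pairs $G_\pm$ on 36 nodes and $H_\pm$ on 32 nodes with the following properties.

1. Paired LRGA learns both tasks to expected test error $\varepsilon$ from $O(\varepsilon^{-2})$ examples, for all sufficiently large $d$.
2. Every $(B,\rho)$-bounded network whose global aggregations are unpaired has test error at least $1-B^C\delta^{1/C}$ on $G_\pm$.
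3. Every $(B,\rho)$-bounded single-stream network has test error at least $1-B^C\delta^{1/C}$ on $H_\pm$.

Items 2 and 3 hold with the probability stated in Theorem 1, whenever the graphs are admissible.

The proof is in Appendix D. Item 2 covers RGNNs with virtual nodes, local attention with any sharing, and independently initialized LRGA. With bounded norms, these networks cannot find the 2-FWL simulation without moving a distance $\Omega(\sqrt d)$.

**The failure is one of generalization.** Take a message-passing network at initialization, with pooled representation $\Phi=n^{-1}\sum_ix^L_i$. Assume that the random features reach it, in the sense that $\mathbb E_\xi\|\Phi-\mathbb E_\xi\Phi\|^2\ge v_0>0$ uniformly in $d$. Fix $m$ training graphs and draw their features once. By the Poincaré inequality,

$$\langle\Phi_s,\Phi_t\rangle=\langle\mathbb E\Phi_s,\mathbb E\Phi_t\rangle+\mathbf 1_{s=t}\,\mathbb E\|\Phi_t-\mathbb E\Phi_t\|^2+O_{\mathbb P}(d^{-1/2}).$$

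With probability tending to one, this Gram matrix has least eigenvalue at least $v_0/2$. Least-squares gradient descent on $u$, started at zero, then converges to zero training error with $\|u\|^2\le2m/v_0$. By item 2, its test error is at least $1-o(1)$.

## 7 Conclusions

With many random features, the initialization determines which graph invariants training can reach. No network of Section 4 with bounded norms has a constant margin beyond 2-FWL until its weights move a distance of order $\sqrt d$. Paired global attention reaches all of 2-FWL, and the two usual initializations of attention do not.

The results have three limits. Theorem 1 controls output values, and hence margins and Lipschitz losses, but not the sign of a vanishing output. It does not cover maximum aggregation, MLPs on edges, logits scaled by $N^{-1/2}$, or attention whose rank is much smaller than the width. Finally, the constant in Theorem 2 and the number of features it needs depend on $\mathcal G$ and $y$, and we have not bounded them in terms of $n$.

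## A Proof of Lemma 1

Each Gaussian matrix has operator norm at most $3$, except with probability $e^{-N/2}$. We include these bounds in the event.

**Gaussian weights.** First let every weight matrix equal its Gaussian matrix, so that $\delta=\sqrt{\log d/d}$. Condition on the earlier layers, and fix $v$ and the diagonal factors. Then $\|T\|_F\le C/\sqrt d$ and $\|T\|_{\rm op}\le C/d$.

For a standard Gaussian vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$|g^TAg-\operatorname{tr}A|\le C(\sqrt s\,\|A\|_F+s\|A\|_{\rm op})$$

with probability at least $1-2e^{-s}$. The quantity $\operatorname{tr}(D_v\Gamma T\Gamma'^T)$ is such a form in the entries of $\sqrt N\Gamma$ and $\sqrt N\Gamma'$. Its coefficient matrix is $(D_v\otimes T)/N$, placed in an off-diagonal block if $\Gamma\ne\Gamma'$. Its mean is the term subtracted in (3), and

$$\|A\|_F\le\frac{C\|v\|}{\sqrt{Nd}},\qquad\|A\|_{\rm op}\le\frac{C\|v\|_\infty}{Nd}.$$

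The trace in (4) is a centered Gaussian with standard deviation at most $C\|v\|_\infty/\sqrt{Nd}$. Taking $s=C'N\log d$ proves both estimates for the fixed choice, with failure probability at most $4e^{-s}$.

Normalize $\|v\|_\infty=1$, and restrict $v$ and all diagonal entries to multiples of $1/d$. There are at most $C(2d+1)^{(4L+1)N}$ choices, so a union bound applies for large $C'$. Rounding to this grid changes $\|v\|$ by at most $1/d$. It changes each trace by at most $C/d$, because $\Pi$ has nuclear norm one. As $1/d\le2\delta^2$, both estimates hold for all choices.

**Trained weights.** Multiplying the Gaussian matrices by scalars costs a factor $B^C$. Put $Y=WU\Pi^{1/2}$. Let $Y_0$ be the same product with every weight matrix replaced by its reference value $\alpha\Gamma$. Define $Y',Y_0'$ likewise. Since $\|\Pi^{1/2}\|_{\rm op}=d^{-1/2}$, telescoping gives

$$\|Y-Y_0\|_F+\|Y'-Y_0'\|_F\lesssim\rho/\sqrt d\le\delta.$$

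Apply the case already proved to the vector $(v_a^2)_a$. This gives

$$\|D_vY_0\|_F^2\lesssim\|v\|^2+\delta\|v\|\|v\|_\infty+\delta^2\|v\|_\infty^2,$$

and the same bound for $Y_0'$. Expanding the product,

$$|\operatorname{tr}(D_vYY'^T)-\operatorname{tr}(D_vY_0Y_0'^T)|\lesssim\delta(\|v\|+\delta\|v\|_\infty)+\delta^2\|v\|_\infty\lesssim[v].$$

Finally, $\|\Pi^{1/2}\|_F=1$. By Cauchy–Schwarz, the replacement changes $\operatorname{tr}T$ by $O(\delta)$ and the trace in (4) by $O(\delta\|v\|_\infty)$. Since $|\langle v,\mathbf 1\rangle|\le\|v\|$, both estimates follow. ∎

## B Proof of Proposition 2

**Jacobians.** Let $\xi'$ be an independent copy of $\xi$, let $t$ be uniform on $[0,1]$, and put $\tilde\xi=t\xi+\sqrt{1-t^2}\,\xi'$. For $C^1$ Lipschitz functions, the Gaussian covariance identity (Nourdin and Peccati, 2012) is

$$\operatorname{Cov}(F(\xi),F'(\xi))=\mathbb E[\nabla F(\xi)\cdot\nabla F'(\tilde\xi)].\tag{6}$$

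Define the $N\times N$ matrices

$$T^{pq}_{ij}(\xi)=N^{-1}\,\mathbb E_{t,\xi'}\big[\nabla\bar x^p_i(\xi)\,\nabla\bar x^q_j(\tilde\xi)^T\big].$$

By (6), $\mathbb E\operatorname{tr}T^{pq}_{ij}=K^{pq}_{ij}$.

Let $p,q$ precede the dense layer. The chain rule gives $\partial\bar x^p_i/\partial\xi_k=\sum_\pi w_\pi U_\pi(\xi)R$, summed over paths in the computation. Each $U_\pi(\xi)$ is a word. The scalars $w_\pi$ have total absolute value $O(1)$, even after summing over $k$. So $T^{pq}_{ij}(\xi)$ is a signed mixture of matrices $U\Pi U'^T$ with total mass $O(1)$. It therefore satisfies (3) and (4) for every $\xi$, and its trace is $O(1)$.

By (6), $K^{l_1q}_{ij}=\sum_p\mathbb E\operatorname{tr}(D_vW_{l_1p}T^{pq}_{ij})$, where $v$ lists the derivatives of the activation. This is $O(\delta)$ by (4), which proves the last assertion of the proposition.

**A comparison inequality.** Let $z^\nu+y^\nu$ be the frozen preactivation of channel $l_\nu$ at node $i_\nu$. Then $y_a=(y^1_a,y^2_a)$ is centered. Let $g_a:\mathbb R^2\to\mathbb R$ be $C^3$ functions. Suppose their partial derivatives of orders two and three at each point $y$ are bounded by $\min(|v_a|+\lambda|y|,H)$. We claim that

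$$\Big|\frac1N\sum_a\big(\mathbb Eg_a(y_a)-\mathbb Eg_a(Z)\big)\Big|\lesssim\delta(\|v\|+\lambda)+\delta^2H.\tag{7}$$

Take $Z$ independent of $\xi$. Put $y_a(s)=\sqrt s\,y_a+\sqrt{1-s}\,Z$ and $h^{\nu\nu'}=(\partial_\nu\partial_{\nu'}g_a(y_a(s)))_a$. By (6) and Gaussian integration by parts in $Z$, the derivative of $N^{-1}\sum_a\mathbb Eg_a(y_a(s))$ in $s$ is

$$\frac12\sum_{\nu,\nu'}\mathbb E\Big[\sum_{p,q}\operatorname{tr}\big(D_{h^{\nu\nu'}}W_{l_\nu p}T^{pq}_{i_\nu i_{\nu'}}W_{l_{\nu'}q}^T\big)-\langle h^{\nu\nu'},\mathbf 1\rangle\Sigma^{\nu\nu'}\Big].$$

Fix $\nu,\nu'$ and write $h=h^{\nu\nu'}$. By (3), the inner sum is $\langle h,\mathbf 1\rangle\theta(\xi)+O([h])$, where

$$\theta=\sum_{p,q}\operatorname{tie}(W_{l_\nu p},W_{l_{\nu'}q})\operatorname{tr}T^{pq}_{i_\nu i_{\nu'}}.$$

The expectation of $[h]$ is bounded by the right side of (7). Also $|\theta|=O(1)$ and $\mathbb E\theta=\Sigma^{\nu\nu'}$. What remains is the covariance of $\theta$ and $\mathbb E_Z\langle h,\mathbf 1\rangle$.

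The vectors $y^\nu$ are $O(d^{-1/2})$-Lipschitz. By the bound on third derivatives and Cauchy–Schwarz, the gradient of $\mathbb E_Z\langle h,\mathbf 1\rangle$ has $L^2$ norm $O((\|v\|+\lambda)/\sqrt d)$. The Poincaré inequality bounds the covariance by the same amount. Integrating over $s$ proves (7).

**Means.** Put $\psi^\nu_a(t)=\sigma_{l_\nu}(z^\nu_a+t)-\sigma_{l_\nu}(z^\nu_a)$, and

$$e_a=\mathbb E\psi^1_a(y^1_a)-\mathbb E\psi^1_a(Z^1),\qquad w_a=\mathbb E(y^1_a)^2-\Sigma^{11}.$$

Apply (7) to $v_a\psi^1_a(y^1)$ and to $v_a(y^1)^2$. This gives $|\langle v,e\rangle|+|\langle v,w\rangle|\lesssim[v]$ for all $v$.

Since $|\psi^1_a(t)|\le B|t|$, we have $e_a^2\le2B^2(w_a+2\Sigma^{11})$. Let $I=\{a:e_a^2>1+8B^2\Sigma^{11}\}$. On $I$ we have $e_a^2\le4B^2w_a$, and off $I$ we have $|e_a|=O(1)$. Also $\|\mathbf 1_I\|\le\|e\|$. Therefore

$$\|e\|^2\le\langle e\mathbf 1_{I^c},e\rangle+4B^2\langle\mathbf 1_I,w\rangle\lesssim\delta\|e\|+\delta^2.$$

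So $\|e\|=O(\delta)$, which is the formula for the mean.

**Covariances.** Let $g_a(y)=\psi^1_a(y^1)\psi^2_a(y^2)$. Then $|g_a|\lesssim|y|^2$ and $|\nabla g_a|\lesssim|y|$, and the derivatives of orders two and three are $O(1+|y|)$.

Let $\omega:\mathbb R^2\to[0,1]$ be smooth, equal to one for $|y|\le1$, and zero for $|y|\ge2$. The derivatives of orders two and three of $g_a(y)\omega(\delta y)$ are $O(\min(1+|y|,1/\delta))$. So (7) applies to these functions with error $O(\delta)$.

The discarded part is at most $B^2r(y)$, where $r(y)=|y|^2(1-\omega(\delta y))$. The function $r$ has bounded derivatives of orders two and three, and $\mathbb Er(Z)\le\delta\,\mathbb E|Z|^3=O(\delta)$. By (7), $N^{-1}\sum_a\mathbb Er(y_a)=O(\delta)$ as well. Hence

$$\frac1N\sum_a\mathbb Eg_a(y_a)=\frac1N\sum_a\mathbb Eg_a(Z)+O(\delta).$$

The vectors $(\mathbb E\psi^\nu_a(Z^\nu))_a$ have norm $O(1)$. Subtracting the products of means, and using the mean estimate for both channels, proves the covariance formula.

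**Lipschitz dependence.** Dependence on $z^1,z^2$ follows from the Lipschitz bound on the activations and Cauchy–Schwarz, since each variance is at most $B^2\Sigma^{\nu\nu}$. Along a segment from $\Sigma$ to $\Sigma'$, the derivative of a Gaussian expectation $\mathbb Eg$ is $\frac12\sum_{\nu,\nu'}(\Sigma'-\Sigma)^{\nu\nu'}\mathbb E\partial_\nu\partial_{\nu'}g$. The expected Hessians of $\psi^\nu_a$ and $g_a$ are $O(1)$, uniformly in $a$. ∎

## C Proof of Proposition 1

**A narrow network.** We use the universality argument of Puny et al. (2020). Let $\Xi\in\mathbb R^{n\times d_0}$ be standard Gaussian, and let $A$ be either adjacency matrix. For large $d_0$, with probability at least $0.9$ the matrix $\Xi$ lies in a fixed closed ball and $A\Xi\Xi^T/d_0$ is entrywise within $1/3$ of $A$.

On this event the multiset of rows of $[\Xi,A\Xi]$ determines the graph up to isomorphism. The multisets arising from $G$ and from $H$ thus form disjoint compact sets.

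An MLP, mean pooling and a second MLP can uniformly approximate any continuous function on a compact set of $n$-element multisets (Zaheer et al., 2017; Maron et al., 2019). So some ReLU network with output in $[0,1]$ is at least $0.9$ on the first set and at most $0.1$ on the second. Its expected outputs differ by at least $0.62$. Replacing ReLU by any sufficiently sharp softplus leaves a gap of at least $1/2$. Pad all layers to a common width $w$.

**Planting copies.** Let $k=\lfloor c'\rho^2\rfloor$, where $c'\le1/w$ is small, so that $kw\le d$. In each Gaussian matrix, replace the first $kw$ rows by $k$ diagonal copies of the narrow weight matrix, padded with zeros. If all Gaussian operator norms are at most $3$, this changes each matrix by $O(\sqrt{kw})\le\rho$ in Frobenius norm. The operator norms remain bounded.

Multiply the narrow biases by $s=\sqrt{N/d}$, and set the other bias coordinates to zero. The bias norms are then $O(1)$. Each copy computes $s$ times the narrow network on its own random coordinates. For softplus, this rescaling only makes the activation sharper, since $s\ge1$.

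Let $u$ equal $\sqrt{N/k}$ on the $k$ output coordinates and zero elsewhere. Then $\|u\|=1$, and $f$ is $(kd)^{-1/2}$ times the sum of the $k$ narrow outputs. The gap is at least $\frac12\sqrt{k/d}\ge c\rho/\sqrt d$. ∎

## D Proof of Theorem 3

We show that 2-FWL distinguishes both pairs, which gives item 1 by Theorem 2. For items 2 and 3, we show that the outputs on both graphs are within $B^C\delta^{1/C}$ in $L^1$ of one number $f^*$. This suffices, because $|f^*-1|+|f^*+1|\ge2$.

**The graphs $G_\pm$.** We apply the construction of Cai, Fürer and Immerman (1992) to a triangle with doubled edges. Call its three vertices *hubs* and its six edges *links*. For a hub $F$, let $I(F)$ be its four links. For a link $F$, let $I(F)=\{F\}$.

The nodes with label $F$ are the vectors $x\in\{\pm1\}^{I(F)}$, subject to $\prod_ex_e=s_F$ when $F$ is a hub. For such a node write $I(x)=I(F)$. Two hubs have $s_F=1$, and the third has $s_F=\pm1$ in $G_\pm$. A hub node $x$ is adjacent to a node $z$ of an incident link $e$ when $x_e=z_e$. There are $3\cdot8+6\cdot2=36$ nodes.

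*2-FWL distinguishes them.* For nodes $x,y$ of different hubs, $c^1(x,y)$ records their common neighbors by label. It thus determines $\pi(x,y)=\prod_{e\in I(x)\cap I(y)}x_ey_e$. For nodes $x,z,y$ of the three hubs, $\pi(x,z)\pi(z,y)\pi(x,y)=\prod_Fs_F$. So $c^2(x,y)$ determines the sign.

*The local test does not.* Let $\chi(x,y)$ consist of the two labels and the signs $x_ey_e$ for $e\in I(x)\cap I(y)$. It determines $c^0(x,y)$, $\chi(y,x)$ and $\chi(x,x)$.

Suppose $\chi(x,y)=\chi(x',y')$, with each pair in either graph. For each label $F$, we map its nodes by $z\mapsto(t_ez_e)_e$, for signs $t_e$ chosen as follows.

* On $I(F)\cap I(y)$, prescribe $t_e=y_ey'_e$.
* If $F$ is the label of $x$ or of a neighbor of $x$, also prescribe $t_e=x_ex'_e$ on $I(F)\cap I(x)$.

The prescriptions agree where they overlap. If $F$ is a hub, $\prod_et_e$ must also equal the product of the values of $s_F$ in the two graphs. This is automatic if $F$ is the label of $x$ or $y$. Otherwise $y$ prescribes at most two signs and $x$ at most one, so a fourth sign is free to satisfy the condition.

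The resulting bijection preserves $\chi(z,y)$. It maps $x$ and its neighbors onto $x'$ and its neighbors, and preserves $\chi(x,z)$ there. By induction on $t$, equal values of $\chi$ imply equal local colors $c^t$. The graphs are therefore equivalent, and Theorem 1 gives item 2.

**The graphs $H_\pm$.** Take the group of order 32 generated by a central involution $-1$ and four pairwise anticommuting involutions $\gamma_1,\dots,\gamma_4$. The element $\gamma_5=\gamma_1\gamma_2\gamma_3\gamma_4$ is an involution that anticommutes with the other four. The group elements are $\pm1$, $\pm\gamma_i$ and $\pm\gamma_i\gamma_j$ for $i<j\le5$.

The graph $H_\pm$ has the group as its node set. It has edges $\{x,\gamma_ix\}$ with label $i$ for $i\le4$, and edges $\{x,\pm\gamma_5x\}$ with label $5$. Walks with labels $5,4,3,2,1$ are closed in $H_+$ and not in $H_-$. Since 2-FWL counts labeled walks between pairs, it distinguishes the graphs.

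Let $\mathcal J$ be the space of symmetric matrices in the left regular representation of the group algebra. Writing $[g]$ for the permutation matrix of $g$, it has the basis

$$[\pm1],\qquad[\pm\gamma_i],\qquad[\gamma_i\gamma_j]+[-\gamma_i\gamma_j].$$

The supports of these matrices partition the pairs of nodes. They form a Jordan scheme in the sense of Muzychuk et al. (2022).

Let $\iota$ be the linear map that swaps $[\gamma_5]$ with $[-\gamma_5]$ and fixes the other basis matrices. Split the group algebra according to whether $[-1]$ acts as $+1$ or $-1$. On the first part $\iota$ is the identity. On the second, $\mathcal J$ is spanned by $1,\gamma_1,\dots,\gamma_5$, and $\iota$ negates $\gamma_5$. This preserves the relations $\gamma_i\gamma_j+\gamma_j\gamma_i=2\cdot\mathbf 1_{i=j}$. So $\iota$ preserves the product $X\circ Y=(XY+YX)/2$, and hence also

$$SKS=2S\circ(S\circ K)-(S\circ S)\circ K.$$

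It also preserves row sums, and sends each mask of $H_+$ to the corresponding mask of $H_-$.

Color a pair of $H_+$ by the basis matrix $Y$ that contains it. Color the same pair of $H_-$ by $\iota(Y)$. All nodes receive the same color. For a smooth single-stream network, we claim that all means $\mu^l$, coefficient matrices $S$ and covariances $K^{ll}$ are almost invariant for this coloring. We argue by induction on layers.

* *Dense layers.* A shared Gaussian matrix is applied to the same input. Thus $\Sigma$ in Proposition 2 involves only covariances of the form $K^{pp}$. The claim follows for the layer, and also for the covariance of each query with its key.
* *Aggregations.* The scores, and hence $S$, are almost invariant. Up to $O(\delta)$, both $S$ and $K^{rr}$ are elements of $\mathcal J$ on $H_+$, and their images under $\iota$ on $H_-$. So $K^{ll}=SK^{rr}S^T$ is almost invariant. The mean is almost invariant because the row sums of $S$ are.
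* *Sums.* Expand the channel into inputs, dense channels and aggregations. Each aggregation has its own value channel, so distinct summands have covariance $O(\delta)$ by Proposition 2. Up to $O(\delta)$, the covariance of the sum is a fixed linear combination of the covariances $K^{pp}$ of its summands. Means are linear.

As in Part (iv) of Section 5.3, the outputs on $H_\pm$ are within $O(\delta)$ of a common number. The same mollification handles Lipschitz activations. This proves item 3. ∎
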